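\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\G}{\mathbf G}
\newcommand{\V}{\mathbb V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\br}{\bar\rho}
\newcommand{\Rea}{\operatorname{Re}}

\title{A sharp frequency threshold for improved estimation in
Ornstein--Uhlenbeck--L\'evy regression based on discrete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic signal is observed over $n$ periods, $p$ times per period, in
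Ornstein--Uhlenbeck--L\'evy noise. Pchelintsev, Pergamenshchikov and Povzun showed
that shrinkage lowers the least squares risk for the first $d$ grid Fourier
coefficients of a Lipschitz signal by an amount of order $(d/n)^2$, if $p$ is at least
of order $n/\sqrt d$. We study the largest uniform gain that any estimator can give.
We assume that the noise family contains the white noise of the least admitted
intensity, that $d\to\infty$, and that the mean reversion rate is $o(d)$.
On the Lipschitz class, with $d^3=o(n)$, the largest gain has order $d^4/n^2$ once $p$
exceeds a multiple of $n/d^2$, and it is at most $Cd^4n^{-2}\exp(-cn/(pd^2))$ for all
$p\ge d$. On a Sobolev ball of order $k$, with $d^{2k+1}=o(n)$, there is a sharp
threshold $p_*\asymp(n/d^2)^{1/(2k-1)}$ with an explicit constant. Below it the
discretization bias makes the gain exponentially small in $d$ for all estimators.
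Above it we find the exact asymptotics of the gain (for $p=O(p_*)$ if $k\ge2$).
For white noise we also describe the critical window. Its relative width is
$d^{-2/3}$, and the limiting gain is the ground state energy of a quartic oscillator.
\end{abstract}

\section{Introduction}

\subsection{Problem and motivations}

We consider the regression model
\begin{equation}\label{model}
dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n,
\end{equation}
where $S$ is an unknown $1$-periodic function and $\xi$ is an Ornstein--Uhlenbeck
process driven by a L\'evy martingale of unknown law. The data are the values
$y_{t_l}$ at the times $t_l=l/p$, $0\le l\le np$. Let $p$ and $d=2m+1\le p$ be odd.
The first $d$ Fourier coefficients of $S$ on the grid, and their least squares
estimates, are
\begin{equation}\label{lse}
\theta_j=\frac1p\sum_{l=1}^{p}S(t_l)e^{-2\pi ijt_l},\qquad
\wh\theta_j=\frac1n\sum_{l=1}^{np}e^{-2\pi ijt_l}(y_{t_l}-y_{t_{l-1}}),\qquad |j|\le m .
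\end{equation}
Up to an isometry, these are the real trigonometric coefficients and estimates used
in \cite{PPP}.

The shrinkage method of James and Stein \cite{JS} was carried over to parametric
regressions with such noise in \cite{Pch,KPP}. Model selection for \eqref{model} from
discrete data was developed in \cite{KP}. Pchelintsev, Pergamenshchikov and Povzun
\cite{PPP} combined the two approaches. Their Theorem~3.2 and Remark~3.2 concern
Lipschitz signals of bounded norm. They show that a shrinkage estimator has a
smaller risk than $\wh\theta$, by an amount of order $(d/n)^2$, when $p$ is at least
of order $n/\sqrt d$.

The frequency enters because $\wh\theta$ is biased. The increments of $y$ measure
the averages of $S$ over the cells of the grid, whereas $\theta$ is built from the
values of $S$ at their ends. In \cite{PPP} this bias is an error term in the proof.
This leaves two questions. How large can the gain be? Is a condition on $p$ really
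needed, and if so, which one?

For an unbiased Gaussian observation of a bounded parameter, the first question is
that of second order minimax estimation. Levit \cite{Levit} and Bickel \cite{Bickel}
expressed the gain through a Dirichlet eigenvalue. Golubev and Levit \cite{GL} found
second order terms in a nonparametric problem by Pinsker's method \cite{Pinsker}.
These results do not apply here. The risk of $\wh\theta$ is not constant, so the
uniform gain is not a difference of minimax risks. Shrinkage involving a biased
observation was studied in \cite{GS}, but an unbiased observation is also available
there. We know of no earlier upper bound on the gain in the problem \eqref{lse}.

\subsection{Main contributions}

We answer both questions under the conditions of Section~\ref{sec:cond}. In this
description the noise intensity is fixed.

For the Lipschitz class of \cite{PPP} we show that the gain $(d/n)^2$ can be raised
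to $d^4/n^2$, and that the frequency $n/\sqrt d$ can be lowered to $n/d^2$. No
estimator gives a gain of larger order, and none gives a gain of this order when
$p=o(n/d^2)$ (Theorem~\ref{th:lip}).

On the Sobolev ball of order $k$ the change is a phase transition. For $k=1$, squared
radius $r$ and least noise intensity $\varrho$, it takes place at
\[
p_*=\frac{rn}{4\sqrt3\,\pi\varrho\,d^2}.
\]
Above the threshold we find the exact asymptotic gain, assuming $p=O(p_*)$ if
$k\ge2$. It is attained by a linear estimator which both shrinks and rotates the
Fourier coefficients (Theorem~\ref{th:above}). Below the threshold every estimator has
an exponentially small uniform gain (Theorem~\ref{th:below}). For white noise we find
the exact gain in the critical window as well (Theorem~\ref{th:window}). The
estimator used there is nonlinear and the prior is not Gaussian.

The mechanism is as follows. Under a prior $q$ on the mean of $\wh\theta$, the Bayes
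rule corrects $\wh\theta$ by the conditional expectation of
$\varrho n^{-1}\nabla\log q$ minus the bias. The bias can be adjusted through
oscillations of $S$ inside the cells, which the data do not see. When the grid is
coarse, the class has room for a bias that cancels the score, and $\wh\theta$ is then
almost a Bayes rule.

We use Stein's identity \cite{Stein}, the score formula for Bayes rules \cite{Brown},
and Pinsker's pairing of a linear filter with a Gaussian prior. The prior in the
critical window is a weighted form of Shtarkov's normalized maximum likelihood density
\cite{Shtarkov}. The limiting operator is the one that describes a noisy saddle-node
bifurcation; see, for example, \cite{SH}.

\subsection{Plan of the paper}

Section~\ref{sec:cond} gives the conditions and defines the gain.
Section~\ref{sec:imp} constructs the linear estimators. The theorems are stated in
Section~\ref{sec:main}. Section~\ref{sec:prop} studies the discretization and the
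noise, and Section~\ref{sec:proofs} contains the proofs. The Appendix treats the
quartic oscillator.

\section{Main conditions}\label{sec:cond}

The law $Q$ of the noise belongs to a family $\cQ_n$. The numbers $\varrho>0$ and
$a_{\max}\ge0$ below may depend on $n$. We put $\ve^2=\varrho/n$.

\medskip\noindent
$\mathbf H_1)$ \emph{Under each $Q\in\cQ_n$,
\[
d\xi_t=a\xi_t\,dt+dM_t,\qquad \xi_0=0,\qquad -a_{\max}\le a\le0,
\]
where $M$ is a centered L\'evy process with $\varrho\le\E_QM_1^2<\infty$. The family
contains the law $Q_0$ of a standard Brownian motion multiplied by $\sqrt\varrho$.}

\medskip
The Ornstein--Uhlenbeck--L\'evy family of \cite{PPP} satisfies $\mathbf H_1)$. We
assume this condition throughout.

Let $\|\cdot\|$ be the norm of $L_2[0,1]$. We use two classes of $1$-periodic signals,
\[
\cL_{L,r_0}=\{S:\ \|S\|\le r_0,\ |S(t)-S(s)|\le L|t-s|\},\qquad
W_{k,r}=\Big\{S:\ \sum_{\ell=0}^k\|S^{(\ell)}\|^2\le r\Big\}.
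\]
The derivatives are weak derivatives. The integer $k\ge1$ and the positive numbers
$r,L,r_0$ are fixed. The asymptotic statements require one more condition.

\medskip\noindent
$\mathbf H_2)$ \emph{The odd integers $d\le p$ depend on $n$, and
$d\to\infty$, $\ve^2d^{2k+1}\to0$, $a_{\max}/d\to0$ as $n\to\infty$.}

\medskip
When $d\to\infty$, the last requirement follows from the condition $d\ge d_0$ of
\cite[Proposition~3.1]{PPP}.

The vectors in \eqref{lse} lie in the $d$-dimensional real Euclidean space
\[
\V=\{x=(x_j)_{|j|\le m}:\ x_{-j}=\overline{x_j}\},\qquad x\cdot x'=\sum_jx_j\overline{x'_j}.
\]
Sums over $j$ run over $|j|\le m$, and products of sequences are taken coordinatewise.
The gain of an estimator $\wt\theta$ is
\[
G_{Q,S}(\wt\theta)=\E_{Q,S}|\wh\theta-\theta|^2-\E_{Q,S}|\wt\theta-\theta|^2 .
\]
The largest uniform gains over a class $F$ are
\[
\G_n(F)=\sup_{\wt\theta}\inf_{Q\in\cQ_n}\inf_{S\in F}G_{Q,S}(\wt\theta),\qquad
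\G^0_n(F)=\sup_{\wt\theta}\inf_{S\in F}G_{Q_0,S}(\wt\theta).
\]
The suprema are over all measurable functions of the data, which may depend on $F$
and $\cQ_n$. Clearly $0\le\G_n(F)\le\G_n^0(F)$. Unless stated otherwise, the constants
$c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ may depend on the fixed
parameters, but not on $n,d,p,j$ or $S$.

\section{Improved estimation method}\label{sec:imp}

Write
\[
X=\wh\theta=U+\zeta,\qquad U=\E_{Q,S}\wh\theta,\qquad h=U-\theta .
\]
The mean $U$ and the bias $h$ do not depend on $Q$. Under $Q_0$ we have $\zeta=\ve Z$,
where $Z$ is standard Gaussian in $\V$. If $S=\sum_\nu s_\nu e^{2\pi i\nu t}$, then
\[
U_j=\sum_{\nu\equiv j}c_\nu s_\nu,\qquad h_j=\sum_{\nu\equiv j}(c_\nu-1)s_\nu,\qquad
c_\nu=\frac{1-e^{-2\pi i\nu/p}}{2\pi i\nu/p},\quad c_0=1,
\]
where the congruences are modulo $p$. The ball $W_{k,r}$ is given by
$\sum_\nu A_\nu|s_\nu|^2\le r$, with $A_\nu=\sum_{\ell=0}^k(2\pi\nu)^{2\ell}$.

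Put $\langle x,x'\rangle_j=\sum_{\nu\equiv j}x_\nu\overline{x'_\nu}/A_\nu$, let
$\|\cdot\|_j$ be the corresponding norm, and write $\mathbf c=(c_\nu)$. Define
\begin{equation}\label{mult}
b_j=\|\mathbf c\|_j^{-2},\quad
\kappa_j=b_j\langle \mathbf c-1,\mathbf c\rangle_j,\quad
\rho_j=\|\mathbf c-1-\kappa_j\mathbf c\|_j^2,\quad
\omega_j=\sqrt{\rho_jb_j+|\kappa_j|^2}.
\end{equation}
The sequences $b,\rho,\omega$ are positive and even, and
$\kappa_{-j}=\overline{\kappa_j}$. We set
\[
\|g\|_\rho^2=\sum_j\frac{|g_j|^2}{\rho_j},\qquad
\cE(U,h)=\sum_jb_j|U_j|^2+\|h-\kappa U\|_\rho^2 .
\]

\begin{proposition}\label{pr:ell}
Every $S\in W_{k,r}$ satisfies $\cE(U,h)\le r$. Conversely, every pair $U,h\in\V$ with
$\cE(U,h)\le r$ comes from a function $S\in W_{k,r}$ whose frequencies are all
congruent to some $j$ with $|j|\le m$.
\end{proposition}

\begin{proof}
The sequences $\mathbf c$ and $\mathbf c-1-\kappa_j\mathbf c$ are orthogonal for
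$\langle\cdot,\cdot\rangle_j$. They define the functionals $U_j$ and
$h_j-\kappa_jU_j$. Hence the minimum of $\sum_{\nu\equiv j}A_\nu|s_\nu|^2$, given the
values of these functionals, is $b_j|U_j|^2+|h_j-\kappa_jU_j|^2/\rho_j$. The minimizers
for $j$ and $-j$ are conjugate, so together they define a real function.
\end{proof}

For $\mu\ge0$ we introduce the estimator
\begin{equation}\label{est}
\theta^*_j=(1-f_j)\wh\theta_j,\qquad
f_j=\frac{\mu}{\mu+\rho_j}(\kappa_j+\Omega_j),\qquad
\Omega_j=\sqrt{\omega_j^2+\mu b_j}.
\end{equation}
The real part of $f_j$ shrinks the coefficient and the imaginary part rotates it. Put
\begin{equation}\label{Phi}
\Phi(\mu)=2\ve^2\sum_j\Rea f_j,\qquad
r_*=\Phi'(0)=2\ve^2\sum_j\frac{\omega_j+\Rea\kappa_j}{\rho_j}.
\end{equation}

\begin{proposition}\label{pr:lin}
For all $\mu>0$, $Q\in\cQ_n$ and $S\in W_{k,r}$,
\[
G_{Q,S}(\theta^*)\ge\sum_j(2\Rea f_j-|f_j|^2)\,\E_Q|\zeta_j|^2-\mu r .
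\]
\end{proposition}

\begin{proof}
Since $\zeta$ is centered, the gain equals the sum above plus $2h\cdot fU-|fU|^2$.
Write $h=\kappa U+g$. Minimizing over $g$ gives
\[
2h\cdot fU-|fU|^2+\mu\cE(U,h)\ge
\sum_j\Big(2\Rea(f_j\overline{\kappa_j})-\frac{\mu+\rho_j}{\mu}|f_j|^2+\mu b_j\Big)|U_j|^2 .
\]
The bracket equals $\mu(\mu+\rho_j)^{-1}(|\kappa_j|^2-\Omega_j^2)+\mu b_j=0$.
It remains to use $\cE(U,h)\le r$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The Lipschitz class}

\begin{theorem}\label{th:lip}
{\rm(i)} There are absolute constants $c,C>0$ such that, for all $n\ge1$ and all odd
$p\ge d\ge\max(3,2L/r_0)$,
\[
\G_n(\cL_{L,r_0})\le\G^0_n(\cL_{L,r_0})\le
C\,\frac{\ve^4d^4}{L^2}\exp\Big(-\frac{cL^2}{\ve^2d^2p}\Big).
\]
{\rm(ii)} Assume $\mathbf H_2)$ with $k=1$, and let $p\ge(L^2+r_0^2)/(\ve^2d^2)$. Then,
for large $n$,
\[
\G_n(\cL_{L,r_0})\ge\frac{\ve^4d^4}{L^2+r_0^2}.
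\]
\end{theorem}

\begin{remark}
For fixed noise bounds and smoothness one, the weights of \cite{PPP} have
$d\asymp n^{1/3}/\ln n$. The frequency required there is then of order
$n^{5/6}\sqrt{\ln n}$, while the correct order is $n^{1/3}\ln^2n$. The estimator in
(ii) uses $L$. In \cite{PPP} the estimator does not use $L$, but the condition on $p$
does. Part (i) covers estimators of both kinds.
\end{remark}

\subsection{The sharp threshold on Sobolev balls}

Let $\beta_k=2\sum_{l\ge1}(2\pi l)^{-2k}$, so that $\beta_1=1/12$. Let $\vartheta=3/4$
if $k=1$, and $\vartheta=1$ if $k\ge2$. Define
\[
\br=\frac{\beta_k}{p^{2k}},\qquad
p_*=\Big(\frac{2\beta_k\sqrt\vartheta\;r}{\pi\ve^2d^2}\Big)^{1/(2k-1)},\qquad
\alpha_n=\Big(\frac p{p_*}\Big)^{2k-1}.
\]
Condition $\mathbf H_2)$ implies $d=o(p_*)$. Put also
\[
\psi_k(z)=\frac{z\sqrt{1+(1-\vartheta)z}}{1+z},\qquad
\Psi_k(\alpha)=\max_{z\ge0}\big(\alpha\psi_k(z)-z\big).
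\]
The function $\Psi_k$ is continuous. It vanishes on $[0,1]$ and is positive on
$(1,\infty)$. For $k\ge2$ it equals $(\sqrt\alpha-1)_+^2$. For $k=1$ we have
$\Psi_1(\alpha)\sim\alpha^2/16$ as $\alpha\to\infty$.

\begin{theorem}\label{th:above}
Assume $\mathbf H_2)$ and $\liminf\alpha_n>1$. If $k\ge2$, assume also that $\alpha_n$
is bounded. Then
\[
\G_n(W_{k,r})\sim\G_n^0(W_{k,r})\sim r\br\,\Psi_k(\alpha_n).
\]
This gain is attained by the estimator \eqref{est} with $\mu=\br z_n$, where $z_n$ is a
maximizer in the definition of $\Psi_k(\alpha_n)$.
\end{theorem}

\begin{theorem}\label{th:below}
Assume $\mathbf H_2)$ and $\limsup\alpha_n<1$. Then, for some $c>0$ and large $n$,
\[
\G_n(W_{k,r})\le\G^0_n(W_{k,r})\le p^{-2k}e^{-cd/\alpha_n}.
\]
For $k=1$ the order of the exponent is exact for white noise:
$\G^0_n(W_{1,r})\ge p^{-2}e^{-Cd/\alpha_n}$ for some $C$ and large $n$.
\end{theorem}

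\begin{remark}
For $k=1$ and $p/p_*\to\infty$, Theorem~\ref{th:above} gives
$\G_n(W_{1,r})\sim\pi^2\ve^4d^4/(4r)$. For $k\ge2$ we do not determine the gain in
this range.
\end{remark}

\begin{remark}
Theorem~4.1 of \cite{PPP} gives an improvement for every $p$ in the $L_2$ risk of
piecewise constant estimators. There is no conflict with Theorem~\ref{th:below}: for
that loss the relevant target is $U$ rather than $\theta$, so no bias enters the
comparison.
\end{remark}

\subsection{The critical window}

For $\tau\in\mathbb R$, let $\Lambda(\tau)$ be the lowest eigenvalue of the operator
\[
-\frac{d^2}{dx^2}+(\tau+x^2)^2+2x\qquad\text{in }L_2(\mathbb R).
\]
Integration by parts shows that
\begin{equation}\label{Lambda}
\Lambda(\tau)=\inf\Big\{\int\big((\tau+x^2)\chi-\chi'\big)^2dx:\
\chi\in C_c^\infty(\mathbb R),\ \int\chi^2dx=1\Big\}.
\end{equation}
This eigenvalue is positive, because $\chi'=(\tau+x^2)\chi$ has no nonzero solution in
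$L_2(\mathbb R)$.

\begin{theorem}\label{th:window}
Assume $\mathbf H_2)$. Let $r_*$ be given by \eqref{Phi}, and suppose that
\[
\Big(\frac d4\Big)^{2/3}\Big(\frac{r_*}r-1\Big)\to\tau\in\mathbb R .
\]
Then
\[
\G^0_n(W_{k,r})\sim\frac{r\br}{2(1+\vartheta)}\Big(\frac4d\Big)^{4/3}\Lambda(\tau).
\]
\end{theorem}

\begin{remark}
We show below that $r_*/r=\alpha_n(1+O(1/d+d/p))$. So $r_*/r$ may be replaced by
$\alpha_n$ in the hypothesis when $d^{5/3}=o(p_*)$. For a general family $\cQ_n$ the
theorem gives only an upper bound on $\G_n$. For $k=1$ the gain is
$(1+o(1))\,r(4/d)^{4/3}\Lambda(\tau)/(42p^2)$.
\end{remark}

\section{Properties of the model}\label{sec:prop}

\begin{proposition}\label{pr:mult}
Let $\delta_j=|j|/p$. Uniformly in odd $p\ge d\ge3$ and $|j|\le m$, we have
$b_j\asymp A_j$, $\rho_j\asymp\br$, and
\begin{equation}\label{asy1}
b_j=A_j(1+O(\delta_j^2)),\qquad \rho_j=\br\,(1+O(\delta_j+p^{-2})),\qquad
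\kappa_j=-\frac{i\pi j}{p}+O(\delta_j^2).
\end{equation}
Moreover, $\omega_j\le C(1+|j|)/p$, $\;r_*\le Cr\alpha_n$, and
\begin{equation}\label{asy2}
\omega_j=\frac{\pi|j|}{p\sqrt\vartheta}\big(1+O(\delta_j+j^{-2})\big)\ \ (j\ne0),\qquad
r_*=r\alpha_n\Big(1+O\Big(\frac1d+\frac dp\Big)\Big).
\end{equation}
If $d\to\infty$ and $d=o(p)$, then uniformly in $j$
\begin{equation}\label{asy3}
\rho_j\sim\br,\qquad \Rea\kappa_j=o(\omega_j),\qquad
|\kappa_j|^2\le(\vartheta+o(1))\,\omega_j^2,
\end{equation}
and $|\kappa_j|^2/\omega_j^2\to\vartheta$ uniformly in $\sqrt d\le|j|\le m$.
\end{proposition}

\begin{proof}
Let $\nu=j+lp$ with $l\ne0$. Then $|\nu|\ge|l|p/2$ and $c_\nu=c_j\,j/\nu$. Also
$2/\pi\le|c_j|\le1$. For $j\neq0$ we have $A_j/A_\nu\le C(\delta_j/|l|)^{2k}$.
Therefore, for all $j$,
\[
\|\mathbf c\|_j^2=\frac{|c_j|^2}{A_j}(1+O(\delta_j^4)),\qquad
\langle1,\mathbf c\rangle_j=\frac{\overline{c_j}}{A_j}(1+O(\delta_j^3)),
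\]
and the first correction factor is at least one. For $j\ne0$ we have
$1/c_j=(\pi j/p)\cot(\pi j/p)+i\pi j/p$. This proves the claims on $b_j$ and on
$\kappa_j=1-b_j\langle1,\mathbf c\rangle_j$.

The number $\rho_j$ is the squared distance from $1$ to the line spanned by
$\mathbf c$. Hence
\[
\rho_j\le\|\mathbf c/c_j-1\|_j^2=\sum_{l\ne0}\frac{(lp/\nu)^2}{A_\nu}=:R_j .
\]
On the other hand, Lagrange's identity gives
\[
\rho_j\|\mathbf c\|_j^2=\sum_{\substack{\nu<\nu'\\ \nu\equiv\nu'\equiv j}}
\frac{|c_\nu-c_{\nu'}|^2}{A_\nu A_{\nu'}}\ge\frac{|c_j|^2}{A_j}R_j .
\]
Since $R_j\asymp\br$ and $R_j=\br(1+O(\delta_j+p^{-2}))$, the claims on $\rho_j$ follow.

For $k=1$ we get
$\omega_j^2=p^{-2}\big((1+4\pi^2j^2)/12+\pi^2j^2\big)(1+O(\delta_j+p^{-2}))$.
For $k\ge2$ and $j\ne0$ we have $\rho_jb_j=O(\delta_j^4)$. Finally, $\kappa_0=0$ and
$\omega_0^2=\rho_0$. These relations give the claims on $\omega_j$ and \eqref{asy3}.
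Summing in \eqref{Phi}, with $\sum_j|j|=(d^2-1)/4$, gives the claims on $r_*$.
\end{proof}

\begin{proposition}\label{pr:noise}
For $Q\in\cQ_n$ and $1\le|j|\le m$ we have
$\E_Q|\zeta_j|^2\ge\ve^2(1-a_{\max}/|j|)_+^2$.
\end{proposition}

\begin{proof}
Let $\phi(t)=e^{-2\pi ijt_l}$ on $(t_{l-1},t_l]$. Since
$\xi_t=\int_0^te^{a(t-s)}dM_s$, Fubini's theorem gives
\[
n\zeta_j=\int_0^n\phi\,d\xi=\int_0^n\Big(\phi(s)+a\int_s^ne^{a(t-s)}\phi(t)\,dt\Big)dM_s .
\]
Summing a geometric progression, we find
$|\int_0^t\phi|\le(p|\sin(\pi j/p)|)^{-1}\le(2|j|)^{-1}$. The function $e^{a(t-s)}$ is
nonincreasing in $t$ and equals one at $t=s$. Integration by parts therefore bounds the
inner integral by $1/|j|$. As $|\phi|=1$, the claim follows from the It\^o isometry.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Bayesian bounds for the gain}

We identify $U\in\V$ with the polynomial $U(t)=\sum_jU_je^{2\pi ijt}$.

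\begin{lemma}\label{le:bayes}
Let $q$ be a Lipschitz probability density on $\V$ with compact support, and let
$h(\cdot)$ be bounded and measurable on $\{q>0\}$. Suppose that for each $U$ with
$q(U)>0$ there is $S_U\in F$ with $\theta=U-h(U)$ and with average $U(t_l)$ over every
cell $(t_{l-1},t_l]$. Then
\[
\G_n^0(F)\le\int|h(U)-\ve^2\nabla\log q(U)|^2q(U)\,dU .
\]
For $F=W_{k,r}$ the functions $S_U$ exist whenever $\cE(U,h(U))\le r$ on $\{q>0\}$.
\end{lemma}

\begin{proof}
Draw $U$ from $q$. Under $Q_0$ the increments of $y$ are independent Gaussian variables
with means $U(t_l)/p$, so $X=U+\ve Z$ is sufficient for $U$. The average gain of any
estimator is thus at most
\[
\E|X-\theta|^2-\E|\E(\theta|X)-\theta|^2=\E\big|\E(\ve Z+h(U)\,|\,X)\big|^2 .
\]
Integration by parts in $U$ gives $\E(\ve Z|X)=-\ve^2\E(\nabla\log q(U)|X)$. Jensen's
inequality proves the bound. The last assertion follows from
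Proposition~\ref{pr:ell}.
\end{proof}

With the notation \eqref{est}, put
\begin{equation}\label{wj}
w_j(\mu)=\frac{\ve^2}{\Omega_j}\Big(b_j+\frac{\rho_j|\kappa_j+\Omega_j|^2}{(\mu+\rho_j)^2}\Big).
\end{equation}
The identity
$|\kappa_j+\Omega_j|^2=2\Omega_j(\Omega_j+\Rea\kappa_j)-(\mu+\rho_j)b_j$ gives
$w_j(\mu)=2\ve^2\,\partial_\mu\Rea f_j$ and
\begin{equation}\label{saddle}
\sum_jw_j(\mu)=\Phi'(\mu),\qquad
\ve^2\sum_j\frac{|f_j|^2}{\Omega_j}=\Phi(\mu)-\mu\Phi'(\mu).
\end{equation}

\begin{lemma}\label{le:gauss}
Let $0<\delta<1$ and $\mu\ge0$ satisfy $\Phi'(\mu)\le(1-\delta)r$. Put
$w_{\max}=\max_jw_j(\mu)$, $\Omega_{\max}=\max_j\Omega_j$ and
$\Pi=\exp(-\delta^2r/(32w_{\max}))$. Then
\[
\G^0_n(W_{k,r})\le\frac1{1-\Pi}
\Big(\sqrt{\Phi(\mu)-\mu\Phi'(\mu)}+\frac8\delta\sqrt{\ve^2\Omega_{\max}\Pi}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Take $h(U)=(f-\Omega)U$ and put $u=\sqrt\Omega\,U/\ve$, $w=w(\mu)$. Then
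$\cE(U,h(U))=T:=\sum_jw_j|u_j|^2$. Let $g$ be the density of $U$ under which $u$ is
standard Gaussian. For $s=\delta/(8w_{\max})$,
\[
\E_ge^{sT}=\prod_j(1-2sw_j)^{-1/2}\le\exp\frac{s(1-\delta)r}{1-\delta/4}
\le e^{s(1-3\delta/4)r}.
\]
Hence the event $T>(1-\delta/2)r$ has probability at most $\Pi$ under $g$.

Let $\chi$ equal $1$ on $[0,1-\delta/2]$, equal $0$ on $[1,\infty)$, and be linear in
between. Take $q$ proportional to $g\,\chi^2(T/r)$. The normalizing integral is at
least $1-\Pi$, and
\[
h-\ve^2\nabla\log q=fU-\frac4r\,\frac{\chi'}{\chi}(T/r)\,w\Omega U .
\]
On the support of $q$ we have
$|w\Omega U|^2\le\ve^2w_{\max}\Omega_{\max}T\le\ve^2\Omega_{\max}r^2$. Also
$|\chi'|\le2/\delta$, and $\E_g|fU|^2$ is given by \eqref{saddle}. Now apply
Lemma~\ref{le:bayes} and Minkowski's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th:above}}

Here $d=o(p)$. Write $\mu=\br z$. We let $z$ range over $(0,\infty)$ if $k=1$, and over a
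fixed bounded interval if $k\ge2$. All estimates are uniform in this range.

We have $\Omega_j^2=\omega_j^2(1+z\br b_j/\omega_j^2)$ and
$\rho_jb_j/\omega_j^2=1-|\kappa_j|^2/\omega_j^2$. Proposition~\ref{pr:mult} and
\eqref{wj} therefore give
\begin{equation}\label{orders}
|\kappa_j+\Omega_j|\asymp\Omega_j\asymp\omega_j\sqrt{1+z},\qquad
w_j(\mu)\asymp\frac{\ve^2\omega_j}{\br\sqrt{1+z}} .
\end{equation}
For $|j|\ge\sqrt d$ we have $\Omega_j\sim\omega_j\sqrt{1+(1-\vartheta)z}$. Any set of
indices $|j|=o(d)$ carries a vanishing share of $\sum_j\omega_j$, and
$2\ve^2\sum_j\omega_j\sim r\br\alpha_n$. Consequently
\begin{equation}\label{PhiAsy}
\Phi(\br z)=(1+o(1))\,r\br\,\alpha_n\psi_k(z).
\end{equation}
Note also that $\Psi_k(\alpha_n)\asymp\alpha_n^2$ under the hypotheses.

\emph{The estimator.} Since $\psi_k(z)\le\sqrt z$, we have $z_n\le\alpha_n^2$ and
$\alpha_n\psi_k(z_n)\le\alpha_n^2$. By \eqref{orders},
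$\max_j|f_j|\le C\alpha_nd/p$. This tends to zero: for $k=1$ it is $O(\ve^2d^3)$, and
for $k\ge2$ the sequence $\alpha_n$ is bounded. By \eqref{asy3},
$\Rea f_j\ge|f_j|/4$ for large $n$. Hence
$2\Rea f_j-|f_j|^2=(2+o(1))\Rea f_j\ge0$.

By Proposition~\ref{pr:noise}, $\E_Q|\zeta_j|^2\ge(1-o(1))\ve^2$ for
$|j|>\sqrt{(1+a_{\max})d}$, uniformly in $Q$. The other indices are $o(d)$ and carry a
vanishing share of $\Phi(\mu)$. Proposition~\ref{pr:lin} and \eqref{PhiAsy} give
\[
\inf_{Q,S}G_{Q,S}(\theta^*)\ge r\br\big((1-o(1))\alpha_n\psi_k(z_n)-z_n\big)
=(1-o(1))\,r\br\,\Psi_k(\alpha_n).
\]

\emph{The bound for all estimators.} Fix $0<\delta<1/2$. For large $n$ we have
$\Phi'(0)=r_*>r$. By \eqref{PhiAsy}, $\Phi(\br z)/(\br z)<r/2$ for some $z$, which can be
taken bounded if $\alpha_n$ is bounded. By the mean value theorem and continuity, there
is $\mu=\br z$ in the admitted range with $\Phi'(\mu)=(1-\delta)r$. For this $\mu$,
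\[
\Phi(\mu)-\mu\Phi'(\mu)\le(1-\delta)\,r\br\,
\Psi_k\Big(\frac{(1+o(1))\alpha_n}{1-\delta}\Big).
\]
From $\sum_jw_j(\mu)\asymp1$ and \eqref{orders} we get $\sqrt{1+z}\asymp\alpha_n$. Thus
$w_{\max}\le C/d$ and $\ve^2\Omega_{\max}\le C\br\alpha_n^2/d$. So $\Pi\to0$, and the
second term in Lemma~\ref{le:gauss} is $o(\sqrt{\br}\,\alpha_n)$.

Finally, let $\delta\to0$. The ratio $\Psi_k(\alpha/(1-\delta))/\Psi_k(\alpha)$ tends to
one uniformly on compact subsets of $(1,\infty)$. For $k=1$ the convergence is also
uniform near infinity, since $\Psi_1(\alpha)\sim\alpha^2/16$. \qed

\subsection{Proof of Theorem \ref{th:below}}

There is $\delta>0$ such that $r_*\le(1-\delta)r$ for large $n$. Indeed, if $\alpha_n$ is
below a small constant, this follows from $r_*\le Cr\alpha_n$. Otherwise $d=o(p)$ and we
use \eqref{asy2}. Apply Lemma~\ref{le:gauss} with $\mu=0$. The first term vanishes, and
Proposition~\ref{pr:mult} gives $w_{\max}\le C\alpha_n/d$ and
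$\ve^2\Omega_{\max}\le Cp^{-2k}/d$. This proves the upper bound.

Now let $k=1$. Denote by $X^\circ,U^\circ,h^\circ$ the numbers
$\sqrt2\Rea X_m,\sqrt2\Rea U_m,\sqrt2\Rea h_m$. They are the components along one unit
vector of $\V$. By Propositions~\ref{pr:ell} and~\ref{pr:mult},
$|U^\circ|\le A:=C/d$ and $|h^\circ|\le H:=C/p$ on $W_{1,r}$. Change only this component
of $\wh\theta$, replacing it by $X^\circ-\gamma\sinh(sX^\circ)$, where
\[
s=2H/\ve^2,\qquad\gamma=H\exp(-2s^2\ve^2-sA).
\]
By Stein's identity, the gain under $Q_0$ is
\begin{align*}
&\E\big(2\ve^2\gamma s\cosh(sX^\circ)+2h^\circ\gamma\sinh(sX^\circ)
-\gamma^2\sinh^2(sX^\circ)\big)\\
&\qquad\ge2H\gamma\cosh(sU^\circ)-\gamma^2e^{2s^2\ve^2}\cosh^2(sU^\circ)\ge H\gamma .
\end{align*}
Since $p\ge d$, we have $2s^2\ve^2+sA\le C/(\ve^2pd)\le C'd/\alpha_n$. \qed

\subsection{Proof of Theorem \ref{th:lip}}

(i) Put $A=L/(160d)$, $\Omega=d/p\le1$ and $x_l=l/(2d)$ for $1\le l\le2d$. Let
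$\chi(x)=1$ for $|x|\le1/2$, $\chi(x)=\sin(\pi|x|)$ for $1/2\le|x|\le1$, and $\chi(x)=0$
otherwise. This function is even and log-concave. Take
\[
q(U)\ \propto\ \exp\Big(-\frac{\Omega|U|^2}{2\ve^2}\Big)\prod_{l=1}^{2d}\chi^2\big(U(x_l)/A\big),
\qquad h(U)=-\Omega U .
\]

We first construct $S_U$. Bernstein's inequality gives
$\|U'\|_\infty\le\pi d\|U\|_\infty$. So on the support of $q$ we have
$\|U\|_\infty\le A+(\pi/4)\|U\|_\infty$, and hence $\|U\|_\infty\le5A$. Put
$\theta(t)=(1+\Omega)U(t)$. On the cell $[t_{l-1},t_l]$, with $s=p(t-t_{l-1})$, define
\[
S_U(t)=(1-s)\theta(t_{l-1})+s\,\theta(t_l)+6D_l\,s(1-s),\qquad
D_l=U(t_l)-\frac{\theta(t_{l-1})+\theta(t_l)}2 .
\]
This function has the required cell averages and grid values. We have
\[
|\theta(t_l)-\theta(t_{l-1})|\le10\pi dA/p,\qquad|D_l|\le5(1+\pi)dA/p .
\]
Hence $\|S_U'\|_\infty\le(30+40\pi)dA\le L$ and
$\|S_U\|_\infty\le10A+L/p\le2L/d\le r_0$. Thus $S_U\in\cL_{L,r_0}$.

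The bias cancels the Gaussian part of the score. Therefore
\[
h-\ve^2\nabla\log q=-\frac{2\ve^2}A\sum_{l=1}^{2d}\frac{\chi'}{\chi}\big(U(x_l)/A\big)\,\mathbf n_l,
\]
where $\mathbf n_l\in\V$ is defined by $\mathbf n_l\cdot U=U(x_l)$. Since
$\sum_lU(x_l)^2=2d|U|^2$, we have $|\sum_l\lambda_l\mathbf n_l|^2\le2d\sum_l\lambda_l^2$
for all real $\lambda_l$.

Fix $l$. Under $q$, the density of $U(x_l)/A$ is proportional to $\chi^2gm_l$. Here $g$ is
the centered Gaussian density with variance $\sigma^2=\ve^2p/A^2$, and $m_l$ is the
conditional Gaussian expectation of the other factors $\chi^2$. Marginals of
log-concave functions are log-concave \cite{Prekopa}. So $m_l$ is log-concave and even,
and hence nonincreasing on $[0,\infty)$. It follows that
\[
\E_q\Big(\frac{\chi'}{\chi}\Big)^2\big(U(x_l)/A\big)
\le\pi^2\,\frac{\int_{1/2}^1g}{\int_0^{1/2}g}\le\pi^2e^{-1/(8\sigma^2)} .
\]
Lemma~\ref{le:bayes} now bounds the gain by
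$16\pi^2\ve^4d^2A^{-2}\exp(-A^2/(8\ve^2p))$, which proves (i).

(ii) We have $\cL_{L,r_0}\subset W_{1,r}$ with $r=L^2+r_0^2$, and
$\alpha_n=4\sqrt3\,\pi\ve^2d^2p/r\ge4\sqrt3\,\pi$. Since $\psi_1(z)\ge\sqrt{z/8}$ for
$z\ge1$, the choice $z=\alpha_n^2/32$ gives $\Psi_1(\alpha_n)\ge\alpha_n^2/32$. By
Theorem~\ref{th:above}, the gain is at least $(1-o(1))\pi^2\ve^4d^4/(8r)$. It remains to
note that $\pi^2>8$. \qed

\subsection{Proof of Theorem \ref{th:window}}

Since $r_*\to r$, Proposition~\ref{pr:mult} gives first $\alpha_n\ge c$, then $d=o(p)$,
and then $\alpha_n\to1$. Put
\[
\eta=r(4/d)^{2/3},\qquad w_j=w_j(0)=\frac{2\ve^2(\omega_j+\Rea\kappa_j)}{\rho_j},\qquad
v_j=\frac{2\ve^2\omega_j}{\rho_j},
\]
and $\mathbf w_\ell=\sum_jw_j^\ell$, $\mathbf v_\ell=\sum_jv_j^\ell$. Thus
$\mathbf w_1=r_*$ and $(r_*-r)/\eta\to\tau$. By Proposition~\ref{pr:mult}, $w_j\sim v_j$
uniformly in $j$, $v_j\le C(1+|j|)/d^2$, and $v_j\sim4r|j|/d^2$ for $|j|\ge\sqrt d$.
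Hence, for $1\le\ell\le4$,
\begin{equation}\label{sums}
\mathbf w_\ell\sim\mathbf v_\ell\asymp d^{1-\ell},\qquad
\mathbf v_1\to r,\qquad \mathbf v_3\sim\frac{\eta^3}8,\qquad
\sum_jv_j\frac{|\kappa_j|^2}{\omega_j^2}\to\vartheta r .
\end{equation}
We must prove that $\G_n^0(W_{k,r})\sim\br\eta^2\Lambda(\tau)/(2(1+\vartheta)r)$.

\subsubsection*{The bound for all estimators}

Fix $\chi$ as in \eqref{Lambda}, supported in $[-R,R]$.

\emph{Step 1: the prior.} Put $u=\sqrt\omega\,U/\ve$ and
\[
T_1=\sum_jw_j|u_j|^2,\qquad T_2=\sum_jw_j^2|u_j|^2,\qquad
T_3=\frac12\sum_jv_jw_j^2|u_j|^2 .
\]
For $s>-1/(2\max_jw_j)$, let $g_s$ be the centered Gaussian density of $u$ with
variances $(1+2sw_j)^{-1}$. Then
\[
g_s=g_0\,e^{-sT_1-K(s)},\qquad K(s)=-\frac12\sum_j\log(1+2sw_j).
\]
For $u\ne0$, the function $s\mapsto g_s(u)$ is maximal at the unique root $\wh s=\wh s(u)$
of
\[
T_1=-K'(\wh s\,)=\sum_j\frac{w_j}{1+2\wh sw_j}.
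\]
Put $\wh x=-\eta\wh s/2$, and take the prior density of $u$ proportional to
$\chi^2(\wh x)\,g_{\wh s}(u)$. Let $q$ be the corresponding density of $U$.

For $s=O(1/\eta)$ we have $sw_j=O(d^{-1/3})$ and $K''(s)\sim2\mathbf w_2\asymp1/d$. In
particular, $T_1\to r$ uniformly on the support of $q$. Since
$\partial_sg_s=0$ at $\wh s$ and $\nabla_u\wh s=-2wu/K''(\wh s\,)$, we obtain
\[
\ve^2\nabla\log q=h^\circ:=-\omega(1+2s^\circ w)U,\qquad
s^\circ=\wh s-\frac{\eta}{K''(\wh s\,)}\,\frac{\chi'}{\chi}(\wh x).
\]

\emph{Step 2: the bias.} Put $B=\sum_jb_j|U_j|^2$ and
$N(s)=\|(\kappa+\omega+2s\omega w)U\|_\rho$. Expanding the square gives
\[
B+N(s)^2=T_1+2sT_2+4s^2T_3 .
\]
On the support of $q$ we have $B\le\frac12\sum_jv_j|u_j|^2\le2r/3$ for large $n$. Define
\[
h=\kappa U+\min\Big(1,\frac{\sqrt{r-B}}{N(s^\circ)}\Big)(h^\circ-\kappa U),\qquad
D=\big(N(s^\circ)-\sqrt{r-B}\big)_+ .
\]
Since $\|h^\circ-\kappa U\|_\rho=N(s^\circ)$, we have $\cE(U,h)\le r$ and
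$\|h-h^\circ\|_\rho=D$. Lemma~\ref{le:bayes} gives
\begin{equation}\label{viaD}
\G^0_n(W_{k,r})\le(1+o(1))\,\br\,\E_qD^2 .
\end{equation}
Put $Y=T_2-\sum_jw_j^2/(1+2\wh sw_j)$. The equation for $\wh s$ yields, for every $s$,
\begin{equation}\label{excess}
B+N(s)^2-r=r_*-r+2\wh sY+2(s-\wh s\,)T_2+4s^2T_3 .
\end{equation}
On the support of $q$ we have $T_3=O(d^{-2})$. So \eqref{excess} with $s=\wh s$ gives
\[
|N(\wh s\,)-\sqrt{r-B}|\le C\eta(1+d^{4/3}|Y|).
\]
Also $|N(s^\circ)-N(\wh s\,)|\le2|s^\circ-\wh s|\sqrt{T_3}\le C\eta|\chi'/\chi|(\wh x)$.
Therefore
\begin{equation}\label{dom}
|\chi(\wh x)|\,D/\eta\le C|\chi'(\wh x)|+C|\chi(\wh x)|\,(1+d^{4/3}|Y|).
\end{equation}

\emph{Step 3: passage to the limit.} Let $s(x)=-2x/\eta$. Uniformly in $|\wh x|\le R$ and
$|x|\le R+1$, Taylor's formula for $K$ gives
\[
g_{s(x)}(u)=g_{\wh s}(u)\exp\big(-(4+o(1))\,\mathbf w_2\eta^{-2}(x-\wh x)^2\big).
\]
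Here $\mathbf w_2\eta^{-2}\asymp d^{1/3}\to\infty$. So the integral of $g_{s(x)}(u)$ over
$|x|\le R+1$ equals $(1+o(1))g_{\wh s}(u)$ times a factor that does not depend on $u$.
Write $\E_x$ for the expectation under $g_{s(x)}$. Then
\begin{equation}\label{mix}
\E_qD^2=(1+o(1))\,
\frac{\int_{-R-1}^{R+1}\E_x[\chi^2(\wh x)D^2]\,dx}{\int_{-R-1}^{R+1}\E_x\chi^2(\wh x)\,dx}.
\end{equation}

Under $g_{s(x)}$ the variable $T_1$ has mean $-K'(s(x))$ and variance $O(1/d)$. Hence
$\wh x\to x$ in probability, and the denominator in \eqref{mix} tends to one. On
$\{|\wh x|\le R\}$ we have $|\wh s-s(x)|\le Cd\,|T_1-\E_xT_1|$ and
\[
|Y|\le|T_2-\E_xT_2|+C\mathbf w_3|\wh s-s(x)| .
\]
The variance of $T_2$ is $O(d^{-3})$. Thus, uniformly in $x$,
\begin{equation}\label{Ysmall}
d^{8/3}\,\E_x\big[Y^2;\,|\wh x|\le R\big]=O(d^{-1/3}).
\end{equation}
Chebyshev's inequality and \eqref{sums} also give, in probability,
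\[
\frac{T_2}{K''(\wh s\,)}\to\frac12,\qquad\frac{T_3}{\eta^3}\to\frac1{16},\qquad
B\to\frac{(1-\vartheta)r}2 .
\]

Suppose that $\chi(x)\ne0$. Then $\eta s^\circ\to-2x$. By \eqref{excess} and
\eqref{Ysmall}, $(B+N(s^\circ)^2-r)/\eta$ tends in probability to
$\tau+x^2-\chi'(x)/\chi(x)$. Since $r-B\to(1+\vartheta)r/2$, it follows that
\[
\frac{D^2}{\eta^2}\to\frac{(\tau+x^2-\chi'(x)/\chi(x))_+^2}{2(1+\vartheta)r}.
\]
At almost every $x$ with $\chi(x)=0$ we also have $\chi'(x)=0$. At such points the left
side of \eqref{dom} tends to zero in probability. By \eqref{dom} and \eqref{Ysmall}, the
variables $\chi^2(\wh x)D^2/\eta^2$ are uniformly integrable for each $x$, and their
means are bounded uniformly in $x$. So \eqref{mix} gives
\[
\limsup_{n\to\infty}\eta^{-2}\,\E_qD^2\le
\frac1{2(1+\vartheta)r}\int\big((\tau+x^2)\chi-\chi'\big)^2dx .
\]
Taking the infimum over $\chi$ and using \eqref{viaD} proves the upper bound.

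\subsubsection*{The estimator}

Fix $\delta>0$ and take $\varphi$ from Lemma~\ref{le:riccati}. Choose $R$ so that
$\varphi'=0$ for $|x|\ge R-1$, and put $\bar x=\max(-R,\min(x,R))$. For $|x|\ge R$ we have
$2x\bar x-\bar x^2\ge R^2$. Hence, for all $x$,
\begin{equation}\label{ric}
\varphi'+2(\tau+2x\bar x-\bar x^2)\varphi-\varphi^2\ge\Lambda(\tau)-\delta .
\end{equation}
Define
\[
e_j(x)=-\frac{4\bar xv_j}{\eta}+\frac{4v_j^2\varphi'(x)}{\eta^2\varphi(x)}
-\frac{\eta\varphi(x)}{2r},\qquad
\Omega_j(x)=\omega_j\sqrt{1+2e_j(x)} .
\]
The supremum norm and the Lipschitz constant of $e_j$ are $O(d^{-1/3})$, uniformly in
$j$. The last two terms of $e_j$ are $O(\eta)$.

Now put $u=\sqrt\omega\,X/\ve$ and $u^0=\sqrt\omega\,U/\ve$, so that
$u=u^0+\sqrt\omega Z$. Our estimator is $X-\gamma_nF(x)X$, where
\[
F_j=\frac{\varphi\,(\kappa_j+\Omega_j)}{\rho_j},\qquad
\gamma_n=\frac{\eta\br}{(1+\vartheta)r},\qquad
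x=x(X)=\frac2{\eta^2}\Big(\sum_jv_j^2(|u_j|^2-\omega_j)-\mathbf v_2\Big).
\]
Below, $\varphi$, $\varphi'$, $e$, $\Omega$ and $F$ are evaluated at this random point
$x$. By Stein's identity, the gain under $Q_0$ equals
\begin{equation}\label{stein}
\gamma_n\,\E\big[\,2\ve^2\operatorname{div}(FX)+2h\cdot FX-\gamma_n|FX|^2\,\big].
\end{equation}

Put $J=1+\sum_jv_j|u^0_j|^2=1+2\|\omega U\|_\rho^2$. We call a term \emph{negligible} if
its expectation is $o(\eta)J$, uniformly in $S\in W_{k,r}$. We shall use the bounds
$\max_j\omega_j\to0$, $\eta^{-2}\max_jv_j^2=O(\eta)$,
$\|h\|_\rho\le\sqrt r+\|\omega U\|_\rho\le C\sqrt J$, and
\begin{equation}\label{small}
\E\sum_jv_j\big||u_j|^2-|u_j^0|^2\big|=o(1)J,\qquad
\E\Big|\sum_jv_j^2\big(|u_j|^2-|u_j^0|^2-\omega_j\big)\Big|\le Cd^{-3/2}J .
\end{equation}
The first bound in \eqref{small} follows from $u=u^0+\sqrt\omega Z$. The sum in the
second is centered, with variance at most
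$C\sum_jv_j^4(\omega_j|u_j^0|^2+\omega_j^2)\le Cd^{-3}J$.

\emph{The divergence term.} We have $\ve^2\nabla x=4\eta^{-2}v^2\omega X$. By \eqref{asy3},
$\Rea F_j'=(\omega_j/\rho_j)(\varphi'+o(1))$. Therefore
\[
2\ve^2\operatorname{div}(FX)=\varphi\Big(r_*+\sum_jv_j(\sqrt{1+2e_j}-1)\Big)
+\frac4{\eta^2}\sum_j(\varphi'+o(1))v_j^3|u_j|^2 .
\]
Now $\sqrt{1+2e_j}-1=e_j-e_j^2/2+O(1/d)$. By \eqref{sums},
$\sum_jv_je_j^2/2=\eta\bar x^2+o(\eta)$. Up to negligible terms, the divergence term thus
equals
\begin{equation}\label{term1}
\varphi\Big(r_*-\frac{4\bar x\mathbf v_2}\eta-\eta\bar x^2\Big)
+\frac\eta2(\varphi'-\varphi^2)+\frac{4\varphi'}{\eta^2}\sum_jv_j^3|u_j|^2 .
\end{equation}

\emph{The bias term.} Write $h\cdot FX=h\cdot FU+\ve h\cdot FZ$. Since
$|F_j'|\le C\omega_j/\rho_j$, Stein's identity gives
\[
|\E\,\ve h\cdot FZ|=|\E\,h\cdot F'\ve^2\nabla x|
\le C\eta^{-2}\max_j(v_j^2\omega_j)\,\|h\|_\rho\,\E\|\omega X\|_\rho .
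\]
So this term is negligible. Next, completing the square gives the exact identity
\[
2h\cdot FU=\varphi\Big(\|h+\Omega U\|_\rho^2-\cE(U,h)-\sum_je_jv_j|u_j^0|^2\Big).
\]
Insert the definition of $e_j$. By \eqref{small}, we may replace $\sum_jv_j^2|u_j^0|^2$ by
$\mathbf v_2+\eta^2x/2$, since $\eta^{-1}d^{-3/2}=o(\eta)$. In the other two sums we may
replace $u^0$ by $u$. Up to negligible terms, the bias term is therefore at least
\begin{equation}\label{term2}
\varphi\Big(\|h+\Omega U\|_\rho^2-r+\frac{4\bar x\mathbf v_2}\eta+2\eta x\bar x\Big)
-\frac{4\varphi'}{\eta^2}\sum_jv_j^3|u_j|^2+\frac{\eta\varphi^2}{2r}\sum_jv_j|u_j|^2 .
\end{equation}

\emph{The quadratic term.} By \eqref{asy3},
$|\kappa_j+\Omega_j|^2\le(1+\vartheta+o(1))\omega_j^2$. Hence
\begin{equation}\label{term3}
\gamma_n|FX|^2\le(1+o(1))\frac{\eta\varphi^2}{2r}\sum_jv_j|u_j|^2 .
\end{equation}

Combine \eqref{term1}--\eqref{term3}. The sums involving $u$ cancel up to negligible
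terms. By \eqref{ric}, the expectation in \eqref{stein} is at least
\[
\frac\eta2(\Lambda(\tau)-\delta)+\E\big[\varphi\,\|h+\Omega U\|_\rho^2\big]-o(\eta)J .
\]
It remains to absorb $J$. For large $n$,
\[
\|h+\Omega U\|_\rho\ge\|(\kappa+\Omega)U\|_\rho-\sqrt r\ge\tfrac12\|\omega U\|_\rho-\sqrt r ,
\]
so that $J\le C(1+\|h+\Omega U\|_\rho^2)$. Since $\inf\varphi>0$, the gain is at least
$\gamma_n\eta(\Lambda(\tau)-\delta-o(1))/2$, uniformly on $W_{k,r}$. Letting $\delta\to0$
completes the proof. \qed

\appendix
\section{Appendix}

\subsection{A property of the quartic oscillator}

\begin{lemma}\label{le:riccati}
For every $\tau\in\mathbb R$ and $\delta>0$ there is a smooth function
$\varphi:\mathbb R\to(0,\infty)$, with $\varphi'$ compactly supported, such that
\[
\mathcal N[\varphi]:=\varphi'+2(\tau+x^2)\varphi-\varphi^2\ge\Lambda(\tau)-\delta
\qquad\text{on }\mathbb R .
\]
\end{lemma}

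\begin{proof}
Write $P(x)=\tau+x^2$ and $\Lambda=\Lambda(\tau)$. Let $\chi_0>0$ be the ground state, and
put $\varphi_0=P-\chi_0'/\chi_0$. The eigenvalue equation gives
$\mathcal N[\varphi_0]=\Lambda$ and
\[
\big(\varphi_0\chi_0\,e^{\tau x+x^3/3}\big)'=\Lambda\chi_0\,e^{\tau x+x^3/3}>0 .
\]
Since $\varphi_0\chi_0=P\chi_0-\chi_0'$ is square integrable, the function in brackets
tends to zero along a sequence $x\to-\infty$. Hence $\varphi_0>0$.

For $0<\lambda<1$ put $\varphi_1=(1-\lambda)\varphi_0+\lambda$. The map $\mathcal N$ is
concave, so
\[
\mathcal N[\varphi_1]\ge(1-\lambda)\Lambda+\lambda(2P-1)\ge\Lambda-C\lambda+2\lambda x^2,
\]
where $C$ depends only on $\tau$.

There are points $x_-<0<x_+$ with $\varphi_1'(x_\pm)\le\lambda x_\pm^2$. If there were no
such $x_-$, then $\varphi_1$ would become negative as $x\to-\infty$. If there were no such
$x_+$, then $\varphi_0$ would grow at least cubically. The equation
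$\mathcal N[\varphi_0]=\Lambda$ would then give $\varphi_0'\ge\varphi_0^2/2$ for large
$x$, which forces a blow-up.

Let $\varphi_2=\varphi_1$ on $[x_-,x_+]$, and extend it continuously by constants. Since
$P$ increases with $|x|$, for $x>x_+$ we have
\[
\mathcal N[\varphi_2](x)\ge\mathcal N[\varphi_1](x_+)-\varphi_1'(x_+)\ge\Lambda-C\lambda .
\]
The same bound holds for $x<x_-$. Thus $\varphi_2$ is positive and Lipschitz, and
$\mathcal N[\varphi_2]\ge\Lambda-C\lambda$ almost everywhere.

Take $\lambda$ with $C\lambda\le\delta/2$, and let $\varphi$ be the convolution of
$\varphi_2$ with a smooth probability density of small support. Outside a fixed compact
set, $\varphi=\varphi_2$. On this set, $\mathcal N[\varphi]$ differs from the convolution
of $\mathcal N[\varphi_2]$ by at most $\delta/2$ if the support is small enough, because
$\varphi_2$ and $P$ are continuous. This proves the lemma.
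\end{proof}

\end{document}
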